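# The Growth Rate of the Noise-Free (μ+1)-ES for General Mutations, up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous progress model, the fitness of an offspring is the fitness of its parent plus an independent copy of a random variable $Z$. Lengler and Ravi determined the growth rate $\mathcal R_\mu$ of the noise-free $(\mu+1)$-ES up to a factor $O(\log\log\mu)$ when $Z$ is a mean-shifted Gaussian. We determine it up to a factor of two for every $\mu$ and every $Z$ whose positive part has finite mean. We define a number $\Lambda_\mu$ by a convex program in $\mu$ variables and prove $\Lambda_\mu\le\mu\mathcal R_\mu\le2\Lambda_\mu$. Examples show that neither absolute constant can be improved.

We then ask how far the Gaussian law $\mathcal R_\mu\approx\frac{\log\mu}{\mu}\mathcal R_1$ extends. For all log-concave densities it is an upper bound, with the optimal leading constant 1. For general distributions it fails: up to absolute constants, the possible curves $\mu\mapsto\mu\mathcal R_\mu$ are exactly the non-decreasing functions $h$ for which $h(\mu)/\mu$ is non-increasing and tends to zero.

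## 1 Introduction

A population lets an Evolution Strategy (ES) keep several candidate solutions alive, but it also spends evaluations on parents that are not the best. Runtime analysis usually measures this cost on one benchmark function at a time.

Lengler and Ravi [10] recently analysed a model, proposed by Esteban Real, that needs no benchmark function. The fitness difference between offspring and parent has a fixed distribution $Z$, which describes a phase of steady progress far from any optimum. Performance is measured by the expected long-term gain per evaluation, $\mathcal R_\mu$. For $Z\sim\mathcal N(-\delta,1)$, noise-free evaluations and $4\le\mu\le e^\delta$, they give the bounds
$$\frac{\log\mu}{770(1+\log\log\mu)}\le\frac{\mu\mathcal R_\mu}{\mathcal R_1}\le330\log\mu .$$
Their experiments follow the harmonic number $H_\mu=\sum_{i\le\mu}1/i$ closely.

All information about the problem and the mutation operator is contained in $Z$, so one would like to treat other distributions as well. The upper and lower bounds in [10] come from formulas for general $Z$, but these are only shown to be close for the Gaussian. We give one formula that is accurate for every distribution with a finite growth rate, and we use it to find out which behaviours the model allows. As in the theorems of [10], evaluations are noise-free.

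### 1.1 Results and Proof Strategies

Assume $\mathbb E[Z_+]<\infty$ and let $\zeta(u)=\mathbb E[(Z-u)_+]$. There is exactly one number $\Lambda_\mu$ for which the equations
$$\sum_{j=1}^{\mu}\zeta(\Delta_j-\Delta_i)=i\,\Lambda_\mu,\qquad i=1,\dots,\mu, \tag{1}$$
have a solution $\Delta\in\mathbb R^\mu$. It is the value of a convex program, and any trial vector $\Delta$ bounds it from both sides. Our main result (Theorems 7 and 9) is that for all $\mu,n\ge1$,
$$\Lambda_\mu\;\le\;\mu\mathcal R_\mu\;\le\;\Big(1+\frac\mu n\Big)\Lambda_n. \tag{2}$$
The choice $n=\mu$ gives the factor two. Section 5 shows how far this result and those of [10] can be improved.

- The constant 1 is optimal for each $\mu$. The constant 2 is approached as $\mu\to\infty$ by distributions with four values (Theorem 11).
- Let $h$ be positive and non-decreasing, with $h(\mu)/\mu$ non-increasing and tending to zero. Then a single distribution satisfies $h(\mu)/28\le\mu\mathcal R_\mu\le24h(\mu)$ for all $\mu$. Up to constants, no other non-zero curves occur (Theorem 12).
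- Every log-concave density satisfies $\mu\mathcal R_\mu\le(H_\mu+\log H_\mu+3)\mathcal R_1$. For the Gaussian with $\mu\le e^\delta$, the ratio $\mu\mathcal R_\mu/\mathcal R_1$ lies between $e^{-1/2}H_\mu$ and $2H_\mu$, so the factor $\log\log\mu$ disappears (Corollary 13).
- The general upper bound of [10] can be too large by a factor $\Omega(\sqrt\mu/\log\mu)$, whatever its parameters (Section 5.4).

**Intuition.** We borrow from [10] the picture of a population in which the $i$-th fittest individual stays at a fixed distance $\Delta_i$ behind the front. An offspring raises the total fitness of the best $i$ individuals by the amount by which it beats the $i$-th. Over $\mu$ steps, the expected gain is the left side of (1). If the whole population advances by $\Lambda_\mu$ in this time, the gain must equal $i\Lambda_\mu$. When $\zeta(u)$ is proportional to $e^{-\delta u}$, the solution is $\Delta_i=(\log i)/\delta$ with $\Lambda_\mu=H_\mu\mathcal R_1$, which is the heuristic of [10]. The real population fluctuates. Inequality (2) says that fluctuations never slow it down and at most double its speed.

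**Upper Bound.** We replace the exponential potential of [10] by one adapted to $Z$. It is built from an auxiliary random variable $W$, which we obtain as an optimal strategy in a zero-sum game. If no good $W$ existed, then the quantiles of the opponent's strategy would form a vector $\Delta$ that contradicts the definition of $\Lambda_n$.

**Lower Bound.** We track the total fitness of the best $i$ individuals for all $i$ at once. Its drift is a convex function of the ordered population. Jensen's inequality therefore lets us replace the population by its average, and no catch-up phase is needed.

### 1.2 Related Work

The closest work is [10]. The $(\mu+1)$ selection scheme has also been analysed on the sphere function [8] and on pseudo-Boolean benchmarks [13].

The case $Z\equiv1$ is the particle system of Aldous and Pitman [1], who studied its speed and shape and showed $\mu\mathcal R_\mu\to e$. It is an infinite-bin model, and finer asymptotics are due to Mallein and Ramassamy [11]. For the related $N$-particle branching random walk, Bérard and Gouéré [2] proved the $(\log N)^{-2}$ speed correction predicted by Brunet and Derrida [5]. Bérard and Maillard [3] treated polynomial tails.

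Recently, Ding and Shi [6] extended the Brunet–Derrida asymptotics to branching Lévy processes. They also solved a continuous-time model with offspring intensity $e^{-y}\,dy$, whose speed is $\log N+\log\log N+o(1)$.

These results concern a particular distribution, or a fixed distribution as the population size tends to infinity. We are not aware of an earlier estimate whose accuracy is uniform in both. Our definition of $\Lambda_\mu$ is a nonlinear Collatz–Wielandt formula, as in [7]. Our potential has the form of the Lai–Robbins bound on an expected maximum [9].

## 2 Notation and Preliminaries

Logarithms are natural, $(x)_+=\max\{x,0\}$, $[n]=\{1,\dots,n\}$ and $H_0=0$. Throughout, $Z$ is a real random variable with $\mathbb E[Z_+]<\infty$. Without this assumption the growth rate is infinite.

The population at time $t$ is $x_1(t)\ge\dots\ge x_\mu(t)$, and all individuals start at $0$. In each step we independently draw a uniform rank $U\in[\mu]$ and a copy of $Z$. We add the offspring $x_U+Z$ and remove a lowest of the $\mu+1$ values. The growth rate is
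$$\mathcal R_\mu=\liminf_{t\to\infty}\mathbb E[x_1(t)]/t .$$
Each $x_i(t)$ is non-decreasing in $t$, and $x_1$ grows by at most $Z_+$ per step. So all $x_i(t)$ are integrable, and $\mathcal R_\mu\le\mathcal R_1=\mathbb E[Z_+]$.

Order statistics are monotone in each argument. Hence two runs with the same ranks and mutations preserve the coordinatewise order of their populations (cf. [10, Propositions 7 and 13]). In particular, the initial population does not affect $\mathcal R_\mu$.

The function $\zeta(u)=\mathbb E[(Z-u)_+]$ is convex, non-increasing and $1$-Lipschitz. It tends to $0$ as $u\to\infty$ and to $\infty$ as $u\to-\infty$.

### 2.1 Profiles

**Definition 1.** A *profile* of size $n$ is a vector $\Delta\in\mathbb R^n$. We set
$$L_i(\Delta)=\frac1i\sum_{j=1}^n\zeta(\Delta_j-\Delta_i),\qquad \Lambda_n=\Lambda_n(Z)=\inf_{\Delta\in\mathbb R^n}\max_{i\in[n]}L_i(\Delta).$$

The first lemma shows that this agrees with (1).

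**Lemma 2.** *There is a profile $\Delta^*$ with $L_i(\Delta^*)=\Lambda_n$ for all $i\in[n]$. Moreover, every profile satisfies*
$$\min_iL_i(\Delta)\le\Lambda_n\le\max_iL_i(\Delta).$$

*Proof.* Each $L_i$ is continuous, convex and invariant under a common shift of all coordinates. A bound on $\max_iL_i$ bounds all differences $\Delta_j-\Delta_i$, because $\zeta(u)\to\infty$ as $u\to-\infty$. Thus the infimum is attained.

Some index $i_0$ has $L_{i_0}=\Lambda_n$ at every minimiser. Otherwise we could pick, for each $i$, a minimiser with $L_i<\Lambda_n$, and their average would have $\max_iL_i<\Lambda_n$.

The minimisers with $\Delta_{i_0}=0$ form a compact set. Let $\Delta^*$ maximise $\sum_k\Delta_k$ on this set, and suppose $L_k(\Delta^*)<\Lambda_n$ for some $k$. Then $k\ne i_0$. A small increase of $\Delta_k^*$ keeps $L_k<\Lambda_n$ and increases no other $L_i$. This contradicts the choice of $\Delta^*$ and proves the first claim.

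Given any $\Delta$, choose $i$ to minimise $\Delta_i-\Delta_i^*$. Then $\Delta_j-\Delta_i\ge\Delta_j^*-\Delta_i^*$ for all $j$, so $L_i(\Delta)\le L_i(\Delta^*)=\Lambda_n$. The other inequality holds by definition. ∎

**Lemma 3.** *We have $\Lambda_n\le\Lambda_{n+1}$ and $\Lambda_n\le n\,\mathbb E[Z_+]$. For $a>0$ we have $\Lambda_n(aZ)=a\Lambda_n(Z)$. If $Z\le Z'$, then $\Lambda_n(Z)\le\Lambda_n(Z')$. Finally, $\Lambda_n(Z+Z')\le\Lambda_n(Z)+\Lambda_n(Z')$.*

*Proof.* For the first claim, drop the last coordinate of an optimal profile. For the second, take $\Delta=0$. For the third, scale the profile by $a$. The fourth holds because $\zeta$ is monotone in $Z$. For the last, add the two optimal profiles and use $(x+y)_+\le x_++y_+$. ∎

### 2.2 The Bernoulli Distribution

Several of our examples are built from the variable $B_p$, which is $1$ with probability $p$ and $0$ otherwise.

**Lemma 4.** *Let $Z=B_p$ with $0<p\le1$, and let $\ell=\log(1/p)$.*

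1. *For $s>0$, the profile $\Delta_i=sH_{i-1}$ satisfies $iL_i(\Delta)\le s(i-1)+ipe^{1/s}$ for all $i$.*
2. *If $p<1$, then $\Lambda_n\le\min\{np,3/\ell\}$. If $p=1$, then $\Lambda_n\le4$.*
3. *$\Lambda_n\ge\big(\ell+3+\frac1{np}\big)^{-1}$.*

*Proof.* We have $\zeta(u)=(1-p)(-u)_++p(1-u)_+$, and therefore
$$(-u)_+\le\zeta(u)\le(-u)_++p\,\mathbb 1(u<1).$$

**(Part 1):** We have $\sum_{j<i}(\Delta_i-\Delta_j)=\sum_{k<i}k(\Delta_{k+1}-\Delta_k)=s(i-1)$. For $j\ge i$ we have $\Delta_j-\Delta_i\ge s\log(j/i)$. So at most $ie^{1/s}$ indices $j$ satisfy $\Delta_j-\Delta_i<1$.

**(Part 2):** The bound $np$ is from Lemma 3. For $p<1$, apply Part 1 with $s=2/\ell$ and use $e^{-\ell/2}\le1/\ell$. For $p=1$, take $s=1$.

**(Part 3):** Let $m=\min\{n,\lceil1/p\rceil\}$ and $s=(1+H_{m-1}+\frac1{mp})^{-1}$. Take $\Delta_1=0$ and $\Delta_i=s(1+H_{i-1})$ for $2\le i\le m$. For $i\ge2$ we get $\sum_{j<i}(\Delta_i-\Delta_j)=si$, so $L_i\ge s$. Also
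$$L_1\ge mp\big(1-s(1+H_{m-1})\big)=s.$$
By Lemmas 2 and 3, $\Lambda_n\ge\Lambda_m\ge s$. It remains to note that $H_{m-1}\le1+\ell$ and $\frac1{mp}\le1+\frac1{np}$. ∎

## 3 Upper Bound

We first reduce the upper bound to an inequality in one real variable that does not involve $\mu$.

**Lemma 5.** *Let $W$ be a random variable with values in $[0,b]$, and let $A,C\ge0$ satisfy*
$$\mathbb E[\zeta(y-W)]\le A+C\Pr[W>y]\qquad\text{for all }y\ge0. \tag{3}$$
*Then $\mathbb E[x_1(t)]\le b+(A+C/\mu)\,t$ for all $t\ge0$.*

*Proof.* For a population $x$, define
$$F_x(v)=v+\sum_{k=1}^\mu\mathbb E_W\big[(x_k+W-v)_+\big],\qquad \Psi(x)=\inf_{v\in\mathbb R}F_x(v).$$
The function $F_x$ is convex, with right derivative $1-\sum_k\Pr[W>v-x_k]$. This derivative is at most $0$ for $v<x_1$ and equals $1$ for $v\ge x_1+b$. So the infimum is attained at some $v\ge x_1$, and in particular $\Psi(x)\ge x_1$.

Fix such a minimiser $v$ and put $y_k=v-x_k\ge0$. The right derivative at $v$ is non-negative, which means that
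$$\sum_{k=1}^\mu\Pr[W>y_k]\le1. \tag{4}$$

Let $x'$ be the population after one step. The offspring adds one term to the sum in $F_x(v)$, and selection deletes a non-negative term. Hence
$$\Psi(x')\le F_{x'}(v)\le\Psi(x)+\mathbb E_W\big[(Z+W-y_U)_+\big].$$
We average over $U$ and $Z$, and apply (3) and (4):
$$\mathbb E[\Psi(x')-\Psi(x)\mid x]\le\frac1\mu\sum_{k=1}^\mu\mathbb E[\zeta(y_k-W)]\le A+\frac C\mu .$$
The initial potential is at most $F_0(b)=b$, and the claim follows. ∎

Next we show that a suitable $W$ always exists.

**Lemma 6.** *Let $n\ge1$ and $c>\Lambda_n$. Then some bounded random variable $W\ge0$ satisfies (3) with $A=c/n$ and $C=c$.*

*Proof.* Choose $\varepsilon>0$ with $c-n\varepsilon>\Lambda_n$. As $Z_+$ is integrable, there is $\eta>0$ such that $\mathbb E[Z_+\mathbb 1(E)]\le c/n$ whenever $\Pr[E]<\eta$. Let $b\ge c/\eta$ be a multiple of $\varepsilon$, and let $G=\{0,\varepsilon,\dots,b\}$.

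Consider the finite zero-sum game in which the maximiser picks $d\in G$, the minimiser picks $u\in G$, and the payoff is
$$\zeta(d-u)-c\,\mathbb 1(d<u).$$
By von Neumann's minimax theorem, the game has a value and both players have optimal mixed strategies.

Suppose that the value is at most $c/n$, and let $W$ follow the minimiser's optimal strategy. Then (3) holds for $y\in G$. For general $y\ge0$, let $d$ be the largest grid point with $d\le y$. Then $\zeta(y-W)\le\zeta(d-W)$ and $\Pr[W>y]=\Pr[W>d]$, so (3) holds for $y$ as well.

It remains to rule out a value above $c/n$. In that case there is a $G$-valued random variable $D$, which we take independent of $Z$, with
$$M(u):=\mathbb E[\zeta(D-u)]>\frac cn+c\Pr[D<u]\qquad\text{for all }u\in G. \tag{5}$$
Let $Q(r)=\min\{d\in G:\Pr[D\le d]>r\}$ for $r\in[0,1)$, and define the profile $\Delta_i=Q(\frac{i-1}n)$. The function $Q$ is non-decreasing and maps a uniform variable to a copy of $D$. Since $\zeta$ is non-increasing,
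$$\sum_{j=1}^n\zeta(\Delta_j-\Delta_i)\ge n\int_0^1\zeta(Q(r)-\Delta_i)\,dr=nM(\Delta_i). \tag{6}$$
We claim that $M(\Delta_i)\ge ci/n-\varepsilon$ for each $i$, and distinguish two cases.

- If $\Delta_i<b$, then $\Delta_i+\varepsilon\in G$. Since $M$ is $1$-Lipschitz, (5) gives
$$M(\Delta_i)\ge M(\Delta_i+\varepsilon)-\varepsilon>\frac cn+c\Pr[D\le\Delta_i]-\varepsilon>\frac{ci}n-\varepsilon .$$
- If $\Delta_i=b$, we use (5) at $u=0$. It gives $\mathbb E[Z_+\mathbb 1(Z>D)]\ge M(0)>c/n$, so $\Pr[Z>D]\ge\eta$. Hence $M(b)=\mathbb E[(Z-D+b)_+]\ge b\eta\ge c\ge ci/n$.

By (6), $L_i(\Delta)\ge c-n\varepsilon>\Lambda_n$ for all $i$. This contradicts Lemma 2. ∎

**Theorem 7.** *Let $\mathbb E[Z_+]<\infty$. For all $\mu,n\ge1$ we have $\mu\mathcal R_\mu\le(1+\mu/n)\Lambda_n$.*

*Proof.* Lemmas 5 and 6 give $\mathcal R_\mu\le c/n+c/\mu$ for every $c>\Lambda_n$. ∎

The proof of Lemma 5 does not use which individual is removed. Theorem 7 therefore bounds the growth of the true fitness under any survival rule, including selection by noisy evaluations.

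## 4 Lower Bound

Let $S_i(t)=x_1(t)+\dots+x_i(t)$. The drift of these sums can be computed exactly.

**Lemma 8.** *For all $i\in[\mu]$ and $t\ge0$,*
$$\mathbb E[S_i(t+1)-S_i(t)\mid x(t)]=\frac1\mu\sum_{j=1}^\mu\zeta\big(x_i(t)-x_j(t)\big).$$

*Proof.* An offspring above $x_i(t)$ replaces $x_i(t)$ among the best $i$ values. Any other offspring leaves these values unchanged. So the increment is $(x_U(t)+Z-x_i(t))_+$, and we average over $U$ and $Z$. ∎

**Theorem 9.** *Let $\mathbb E[Z_+]<\infty$. For all $\mu,T\ge1$ we have $\mathbb E[x_1(T)]\ge\Lambda_\mu T/\mu$. In particular, $\mu\mathcal R_\mu\ge\Lambda_\mu$.*

*Proof.* Define the profile $\Delta_i=-\frac1T\sum_{t=0}^{T-1}\mathbb E[x_i(t)]$. We sum Lemma 8 over $t$ and apply Jensen's inequality to the convex function $\zeta$. This gives
$$\frac{\mathbb E[S_i(T)]}T=\frac1\mu\sum_{j=1}^\mu\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\zeta(x_i(t)-x_j(t))\big]\ge\frac1\mu\sum_{j=1}^\mu\zeta(\Delta_j-\Delta_i)=\frac i\mu L_i(\Delta).$$
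Since $S_i(T)\le i\,x_1(T)$, we obtain $\mu\,\mathbb E[x_1(T)]/T\ge\max_iL_i(\Delta)\ge\Lambda_\mu$. ∎

**Corollary 10.** *Let $\mathbb E[Z_+]<\infty$. Then $\Lambda_\mu\le\mu\mathcal R_\mu\le2\Lambda_\mu$ for all $\mu$. If also $\mathbb E[Z_+]>0$ and $\Lambda_{2\mu}/\Lambda_\mu\to1$ as $\mu\to\infty$, then $\mu\mathcal R_\mu/\Lambda_\mu\to1$.*

*Proof.* Combine Theorems 7 and 9, first with $n=\mu$ and then with $n=2^k\mu$ for arbitrarily large fixed $k$. ∎

## 5 Extremal Examples

### 5.1 Both Constants Are Optimal

To lose a factor of two, we combine two sources of progress: frequent small steps and very rare large jumps. The real process collects both gains in full. In (1), however, a large jump is divided among the best $i$ individuals, so it matters only for small $i$. The small steps can be made to matter only for large $i$. Thus $\Lambda_\mu$ is close to the maximum of the two gains, while the process achieves their sum.

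**Theorem 11.** *Let $Z$ range over all distributions with at most four values and $\mathbb E[Z_+]>0$. Then $\inf_Z\mu\mathcal R_\mu/\Lambda_\mu=1$ for every $\mu$. As $\mu\to\infty$,*
$$\sup_Z\frac{\mu\mathcal R_\mu}{\Lambda_\mu}\ge2-O\Big(\frac{\log\log\mu}{\log\mu}\Big).$$

*Proof.* For $Z=B_p$ we have $\mu\mathcal R_\mu\le\mu p$. Lemma 4 gives $\Lambda_\mu\ge(1-o(1))\mu p$ as $p\to0$. Together with Theorem 9, this proves the first claim.

For the second claim, let $\mu\ge3$ and set $p=1/\mu$, $\ell=\log\mu$ and $s=1/(\ell-2\log\ell)$. For $0<q<1$, let
$$Z=B_p+\frac s{\mu q}B_q$$
with independent summands. The second summand increases $\zeta$ by at most $s/\mu$ at every point. Also $pe^{1/s}=\ell^{-2}$. So the profile from Part 1 of Lemma 4 satisfies $iL_i\le s(i-1)+i\ell^{-2}+s$. For every $q$, this gives
$$\Lambda_\mu(Z)\le s+\ell^{-2}. \tag{7}$$

We now bound the true growth rate. Fix $T$. If the second summand is zero in the first $T$ steps, the process behaves as under $B_p$. Otherwise $x_1(T)\ge s/(\mu q)$. By Theorem 9 and Part 3 of Lemma 4,
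$$\mathbb E[x_1(T)]\ge(1-q)^T\frac T{\mu(\ell+4)}+\big(1-(1-q)^T\big)\frac s{\mu q}\;\xrightarrow{\,q\to0\,}\;\frac T\mu\Big(\frac1{\ell+4}+s\Big).$$

Let $\pi_r$ be the probability that rank 1 is chosen at least $\mu-1$ times in $r$ steps. It does not depend on $q$, and it tends to 1 as $r\to\infty$. Since $Z\ge0$, each such choice after time $T$ creates an individual of fitness at least $x_1(T)$. These choices are independent of $x_1(T)$, so
$$\mathbb E[x_\mu(T+r)]\ge\pi_r\,\mathbb E[x_1(T)].$$

Suppose that we lower all individuals to $x_\mu$ after every $T+r$ steps. By the coupling in Section 2, this can only slow the process down. Hence $\mathcal R_\mu\ge\mathbb E[x_\mu(T+r)]/(T+r)$. Letting $q\to0$, then $T\to\infty$, and then $r\to\infty$, we obtain
$$\liminf_{q\to0}\mu\mathcal R_\mu\ge\frac1{\ell+4}+s .$$
The ratio of this bound to (7) is $2-O(\log\ell/\ell)$. ∎

### 5.2 All Possible Growth Curves

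Call $h:\mathbb N\to(0,\infty)$ *admissible* if $h$ is non-decreasing and $h(\mu)/\mu$ is non-increasing with limit $0$. Examples are $H_\mu$, $\mu/H_\mu$, and $\mu^\alpha$ for $0\le\alpha<1$.

**Theorem 12.**

1. *For every $Z$ with $0<\mathbb E[Z_+]<\infty$ there is an admissible $h$ with $h(\mu)/2\le\mu\mathcal R_\mu\le h(\mu)$ for all $\mu$.*
2. *For every admissible $h$ there is an integrable $Z\ge0$ with $h(\mu)/28\le\mu\mathcal R_\mu\le24h(\mu)$ for all $\mu$.*

*Proof.* **(Part 1):** Let $h(\mu)=\inf_n(1+\mu/n)\Lambda_n$. Both monotonicity conditions hold for each $n$, and hence for the infimum. Theorems 7 and 9 give
$$0<\Lambda_\mu\le\mu\mathcal R_\mu\le h(\mu)\le2\Lambda_\mu\le2\mu\mathcal R_\mu .$$
For $a>0$ we have $Z\le a+(Z-a)_+$, so Lemmas 3 and 4 give $\Lambda_\mu\le4a+\mu\zeta(a)$. Letting $\mu\to\infty$ and then $a\to\infty$ shows that $h(\mu)/\mu\to0$.

**(Part 2):** We use a discretisation of $h$ that is standard in interpolation theory [4]. Let $n_1=1$. Let $n_{k+1}$ be the least $n>n_k$ with
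$$h(n)\ge2h(n_k)\qquad\text{and}\qquad\frac{h(n)}n\le\frac{h(n_k)}{2n_k},$$
and stop if there is none. Put $f_k(\mu)=h(n_k)\min\{1,\mu/n_k\}$. We claim that
$$\frac{h(\mu)}4\le\max_kf_k(\mu)\le\sum_kf_k(\mu)\le4h(\mu). \tag{8}$$

Let $k$ be the largest index with $n_k\le\mu$. By comparison with geometric series, the terms up to $k$ sum to at most $2h(n_k)\le2h(\mu)$. The later terms, if there are any, sum to at most $2\mu h(n_{k+1})/n_{k+1}\le2h(\mu)$. This proves the upper bound in (8).

If $h(\mu)<2h(n_k)$, then $f_k(\mu)>h(\mu)/2$. Otherwise $n_{k+1}$ exists, because $h(n)/n\to0$. The number $n'=n_{k+1}-1\ge\mu$ then satisfies the first of the two conditions, so it violates the second. Thus
$$\frac{h(n')}{n'}>\frac{h(n_k)}{2n_k}\ge\frac{h(\mu)}{2\mu}.$$
It follows that $f_{k+1}(\mu)\ge\mu h(n')/(2n')\ge h(\mu)/4$, and (8) is proved.

We realise each $f_k$ by a scaled Bernoulli variable. Choose $p_k\in(0,1/e]$ such that $\ell_k=\log(1/p_k)$ satisfies $p_k\ell_k=1/(en_k)$. This is possible because $p\log(1/p)$ maps $(0,1/e]$ onto itself. Let $Z_k=h(n_k)\ell_kB_{p_k}$ be independent. Since $\ell_k\ge1$, Lemmas 3 and 4 give
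$$\frac{f_k(\mu)}7\le\frac{h(n_k)}{4+en_k/\mu}\le\Lambda_\mu(Z_k)\le h(n_k)\min\Big\{\frac\mu{en_k},3\Big\}\le3f_k(\mu).$$

Let $Z=\sum_kZ_k$. Its mean $\sum_kh(n_k)/(en_k)$ is finite. By Lemma 3, for every $K$,
$$\max_k\Lambda_\mu(Z_k)\le\Lambda_\mu(Z)\le\sum_{k\le K}\Lambda_\mu(Z_k)+\mu\sum_{k>K}\mathbb E[Z_k].$$
Letting $K\to\infty$ and using (8), we find $h(\mu)/28\le\Lambda_\mu(Z)\le12h(\mu)$. Corollary 10 completes the proof. ∎

### 5.3 Log-Concave Distributions

Within the log-concave class, the logarithmic factor found in [10] is the largest possible.

**Corollary 13.** *If $Z$ has a log-concave density and $\Pr[Z>0]>0$, then for all $\mu\ge1$,*
$$\frac{\mu\mathcal R_\mu}{\mathcal R_1}\le\min\{2H_\mu,\;H_\mu+\log H_\mu+3\}.$$
*If $Z\sim\mathcal N(-\delta,1)$ with $\delta>0$, then also*
$$\frac{\mu\mathcal R_\mu}{\mathcal R_1}\ge H_\mu\exp\Big(-\frac{\log^2\mu}{2\delta^2}\Big).$$

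*Proof.* Let $\rho$ be the density. The function $(z-u)_+\rho(z)$ is log-concave in $(z,u)$. Marginals of log-concave functions are log-concave [12], so $\zeta$ is log-concave. The tangent to $\log\zeta$ at $0$ gives $\zeta(u)\le\mathcal R_1e^{-\theta u}$, where $\theta=\Pr[Z>0]/\mathcal R_1$. The profile $\Delta_i=(\log i)/\theta$ of size $n$ satisfies
$$L_i\le\frac{\mathcal R_1}i\sum_{j=1}^n\frac ij=H_n\mathcal R_1 ,$$
so $\Lambda_n\le H_n\mathcal R_1$. Theorem 7 with $n=\mu$ gives the bound $2H_\mu$. With $n=k\mu$ and $k=\lceil H_\mu\rceil$, it gives
$$\Big(1+\frac1k\Big)H_{k\mu}\le\Big(1+\frac1k\Big)(H_\mu+\log k)\le H_\mu+\log H_\mu+3 .$$

For the Gaussian, let $\phi$ be the standard normal density. Jensen's inequality gives
$$e^{u^2/2}\zeta(u)=\int_0^\infty z\phi(z+\delta)e^{-u(z+\delta)}\,dz\ge\mathcal R_1e^{-\theta' u},$$
where $\theta'>\delta$ is the mean of $z+\delta$ under the density $z\phi(z+\delta)/\mathcal R_1$ on $(0,\infty)$. In the profile $\Delta_i=(\log i)/\theta'$ of size $\mu$, all differences are at most $(\log\mu)/\delta$ in absolute value. Hence $L_i\ge H_\mu\mathcal R_1\exp(-\log^2\mu/(2\delta^2))$ for all $i$. Now apply Lemma 2 and Theorem 9. ∎

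For $\mu\le e^\delta$, the Gaussian lower bound is at least $e^{-1/2}H_\mu$. For $\mu>e^\delta$, we get $\mu\mathcal R_\mu\ge\Lambda_{\lfloor e^\delta\rfloor}\ge e^{-1/2}\delta\,\mathcal R_1$. This removes the factors $\log\log\mu$ and $\log\delta$ from Theorems 16 and 17 of [10].

Letting $\delta\to\infty$ shows that the supremum of $\mu\mathcal R_\mu/\mathcal R_1$ over log-concave densities lies between $H_\mu$ and $H_\mu+\log H_\mu+3$. The upper end is within an additive constant of the speed of the exponential model in [6].

### 5.4 A Square-Root Law for Steps of Size One

Large jumps are not needed to beat the logarithm.

**Proposition 14.** *Let $k\ge2$ and $\mu=k(k+1)/2$. Let $Z=1$ with probability $p$ and $Z=-1$ otherwise. Then $\Lambda_\mu/p\to(k+1)/2$ as $p\to0$. Hence $\mathcal R_\mu=\Theta(\mathcal R_1/\sqrt\mu)$ once $p$ is small enough in terms of $\mu$.*

*Proof.* Here $\zeta(u)=p(1-u)_++(1-p)(-1-u)_+$, which equals $p(1-u)$ on $[-1,1]$. The profile $\Delta_i=\min\{1,(i-1)/k\}$ satisfies
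$$iL_i=p\Big(\sum_j(1-\Delta_j)+\mu\Delta_i\Big)=p\,\frac{k+1}2\min\{i,k+1\}.$$
So $\Lambda_\mu\le p(k+1)/2$.

Now add $\sqrt p$ to every $\Delta_i$ with $i>k+1$. For $i\le k+1$, this lowers $L_i$ by at most $\mu p^{3/2}$. For $i>k+1$, the term $j=1$ alone gives $L_i\ge(1-p)\sqrt p/\mu$. Lemma 2 yields the matching lower bound as $p\to0$. The last claim follows from Corollary 10 and $\mathcal R_1=p$. ∎

This example also shows the limits of the exponential potential. For parameters $\theta>0$ and $d\ge0$, Lemmas 9 and 10 of [10] bound $\mu\mathcal R_\mu$ by
$$\frac{1+\mu e^{-\theta d}}\theta\,\mathbb E\big[e^{\theta Z}\mathbb 1(Z\ge-d)\big].$$
For our $Z$ and $p\le1/(\mu^2+1)$, this expression is always at least $p\mu/\log\mu$:

- If $\theta\ge\log\mu$, it is at least $pe^\theta/\theta$.
- If $\theta<\log\mu$ and $d<1$, it is at least $p\mu/\theta$.
- If $\theta<\log\mu$ and $d\ge1$, it is at least $(1-p)e^{-\theta}/\theta\ge(1-p)/(\mu\log\mu)$.

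The true value is at most $p(k+1)=O(p\sqrt\mu)$.

## 6 Conclusion

In the noise-free homogeneous progress model with $\mathbb E[Z_+]<\infty$, the equations (1) determine the growth rate of the $(\mu+1)$-ES up to a factor of two. No smaller absolute constant works for this formula. The penalty $(\log\mu)/\mu$ for keeping a population is asymptotically the mildest that log-concave mutations allow, while general distributions realise every admissible curve.

Two questions remain. First, we do not know the exact supremum of $\mu\mathcal R_\mu/\Lambda_\mu$ for a fixed $\mu\ge2$. Second, our upper bound holds under noise, but the lower bound does not carry over, because Lemma 8 needs selection by true fitness. It would be interesting to know whether the noisy model also has a formula whose accuracy is independent of the distributions.

## References

1. Aldous, D., Pitman, J.: The asymptotic speed and shape of a particle system. In: Probability, Statistics and Analysis. LMS Lecture Note Series 79 (1983)
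2. Bérard, J., Gouéré, J.-B.: Brunet–Derrida behavior of branching-selection particle systems on the line. Comm. Math. Phys. 298 (2010)
3. Bérard, J., Maillard, P.: The limiting process of N-particle branching random walk with polynomial tails. Electron. J. Probab. 19 (2014)
4. Brudnyi, Yu.A., Krugljak, N.Ya.: Interpolation Functors and Interpolation Spaces I. North-Holland (1991)
5. Brunet, É., Derrida, B.: Shift in the velocity of a front due to a cutoff. Phys. Rev. E 56 (1997)
6. Ding, R., Shi, Q.: Branching Lévy processes with selection. arXiv:2612.46562 (2026)
7. Gaubert, S., Gunawardena, J.: The Perron–Frobenius theorem for homogeneous, monotone functions. Trans. Amer. Math. Soc. 356 (2004)
8. Jägersküpper, J., Witt, C.: Rigorous runtime analysis of a (μ+1) ES for the sphere function. In: GECCO (2005)
9. Lai, T.L., Robbins, H.: Maximally dependent random variables. Proc. Natl. Acad. Sci. USA 73 (1976)
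10. Lengler, J., Ravi, R.R.: Runtime analysis of the (μ+1)-ES in a homogenous progress model. arXiv:2606.13323 (2026)
11. Mallein, B., Ramassamy, S.: Barak–Erdős graphs and the infinite-bin model. arXiv:1610.04043 (2016)
12. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34 (1973)
13. Witt, C.: Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. Evol. Comput. 14 (2006)
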